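# Accelerated Jacobi consensus for distributed convex optimization with unknown private scalings

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $S$ agents that minimize a sum of smooth private costs on $\mathbb R^N$ over a fixed, connected, synchronous network of diameter $\Delta$. Each cost has condition number at most $\kappa$ after some rescaling of the coordinates. The bound $\kappa$ is known, but the rescaling varies among the agents and is unknown even to its owner. Jacobi scaling with momentum guarantees relative accuracy $\varepsilon$ in $O(\Delta\kappa\log(1/\varepsilon))$ communication rounds. We give a deterministic algorithm that needs $\tilde O(\Delta\sqrt\kappa\log(1/\varepsilon))$ rounds, with messages of $N$ real numbers and $\tilde O(\kappa^{3/2}\log(1/\varepsilon))$ gradient evaluations per agent. The hidden factors are polylogarithmic in $\kappa S$ and independent of $N$ and of the rescalings. We also prove two lower bounds for algorithms that access the costs through evaluations, valid at high accuracy and in high dimension. First, our round count is optimal on every graph, up to the hidden factors. Second, if the private changes of coordinates are not required to be diagonal, then $\Omega(\Delta\kappa\log(1/\varepsilon))$ rounds are necessary, even with full Hessians and unlimited bandwidth.**

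***Index Terms*— distributed convex optimization, Jacobi methods, Newton-Raphson methods, diagonal preconditioning, communication complexity**

## I. Introduction

The agents of a network often have very different views of the variable they optimize together. A sensor may measure some components precisely and others hardly at all, and its neighbor may do the opposite. Each local cost is then badly conditioned, although it would be well conditioned in suitable units. Those units are private, and for a nonquadratic cost they depend on the curvature at points that the agent has never visited.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] proposed exchanging either whole Hessians (Newton-Raphson) or only their diagonals (Jacobi). They argued that the diagonal should suffice when the local curvatures are roughly aligned with the axes, and left the speed of convergence open; see also [2]. We ask how fast a network can be when such an alignment is all that is known. Earlier approaches fall into three groups.

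The first assumes a known or shared geometry. With a known metric, accelerated gradient descent needs $O(\Delta\sqrt\kappa\log(1/\varepsilon))$ rounds, which is optimal [3], [4]. Known local smoothness matrices are exploited in [5]. If all agents share one unknown metric, one local cost can serve as the proximal function of an accelerated method [6]; statistical preconditioning [7] is related. This argument fails when different agents dominate different coordinates.

The second uses the diagonal of the Hessian. Jambulapati et al. [8] showed that Jacobi scaling gives condition number at most $\kappa^2$, where $\kappa$ is the best value over diagonal scalings, and that this is tight. With momentum the resulting iteration bound is proportional to $\kappa$.

The third learns a scaling, in a centralized setting. For quadratics, [8] computes a nearly optimal one with $\tilde O(\kappa^{3/2})$ matrix-vector products. For general costs, multidimensional backtracking [9] needs $O(\sqrt N\kappa\log(1/\varepsilon))$ accepted steps, and online scaling [10] attains $O(\kappa\log(1/\varepsilon))$ asymptotically. The recent report [11] obtains $\sqrt\kappa+\log(2N)$ in the accuracy term, plus an additive cost, and so gains at sufficiently high accuracy.

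*Statement of contribution:* we show that unknown private diagonal scalings cost only polylogarithmic factors in communication (Theorem 2). The guarantee is global, holds at every accuracy, and does not depend on the dimension. To our knowledge, the best previous guarantee with these properties was linear in $\kappa$. The price is a factor $\tilde O(\sqrt\kappa)$ more local computation than Jacobi scaling with momentum. Theorem 6 shows that the round count is nearly optimal, and that the improvement from $\kappa$ to $\sqrt\kappa$ is impossible without alignment to the axes.

The algorithm never estimates the scalings. It assigns each coordinate of the gradient to the agents whose local estimates have moved least along that coordinate. Several ingredients are borrowed: the primal-dual form of acceleration [12], per-coordinate sums of squares [13], the harmonic-sum argument for uniform task systems [14], and the dyadic proof of the Rademacher-Menshov inequality. The lower bounds adapt the chains of [3], [4] and the hiding technique of [15].

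*Structure of the paper:* Sec. II formulates the problem and Sec. III presents the algorithm. Sections IV and V state the upper and lower bounds, Sec. VI compares costs, and Sec. VII concludes. All proofs are in the Appendix.

## II. Problem formulation

There are $S\ge2$ agents on a known connected undirected graph of diameter $\Delta$. Agent $i$ owns $f_i:\mathbb R^N\to\mathbb R$. Let $f:=\sum_if_i$, with minimizer $x^*$. A point $\hat x$ is *$\varepsilon$-accurate* if
$$f(\hat x)-f(x^*)\le\varepsilon\,\big(f(0)-f(x^*)\big).$$
In a *round*, each agent may evaluate its own cost and its derivatives at adaptively chosen points, and then sends messages to its neighbors. Real arithmetic is exact.

**Assumption 1.** Each $f_i$ is $\mathcal C^2$, and there is a positive definite diagonal matrix $D_i$ such that
$$D_i/\kappa\preceq\nabla^2f_i(x)\preceq D_i\qquad\text{for all }x.\tag{1}$$
The agents know $\kappa$. The $D_i$ are unknown and need not be related to each other.

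Let $H_i$ be the diagonal part of $\nabla^2f_i(0)$, which is the Jacobi matrix of [1]. It is computed once. Taking diagonals in (1) gives
$$D_i/\kappa\preceq H_i\preceq D_i.\tag{2}$$
Put $D:=\sum_iD_i$ and $H:=\sum_iH_i$. We index coordinates by $c$, and write $D_{ic},H_{ic},D_c,H_c$ for diagonal entries.

An *aggregation* gives all agents the coordinatewise sum or minimum of $S$ local vectors. Along a shortest-path tree it takes at most $2\Delta$ rounds, with messages of $N$ real numbers.

### A. Notation for primal and dual variables

We write $\|x\|_A^2:=x^TAx$. The letter $C$ denotes absolute constants. For $Z=(z_1,\dots,z_S)$ and $\zeta=(\zeta_1,\dots,\zeta_S)$, let
$$F(Z):=\sum_if_i(z_i),\qquad F^*(\zeta):=\sum_if_i^*(\zeta_i),\qquad\|Z\|^2:=\sum_i\|z_i\|_{D_i}^2,$$
where $f_i^*$ is the convex conjugate. Define
$$L(\zeta,Z):=\langle\zeta,Z\rangle-F(Z),\qquad E(\zeta,Z):=F^*(\zeta)-L(\zeta,Z).$$
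Strong convexity gives $E(\zeta,Z)\ge\|Z-\nabla F^*(\zeta)\|^2/(2\kappa)$. Hence
$$\|Z-Z'\|^2\le4\kappa\big(E(\zeta,Z)+E(\zeta,Z')\big).\tag{3}$$

We call $\zeta$ *balanced* if $\sum_i\zeta_i=0$. In that case $F^*(\zeta)\ge-f(x^*)$, and the duality gap satisfies
$$\Phi(x,\zeta):=f(x)+F^*(\zeta)=E\big(\zeta,(x,\dots,x)\big)\ge f(x)-f(x^*).$$

## III. Accelerated Jacobi consensus

The algorithm works in phases. A phase receives a common point $x$, a balanced $\zeta$ and a positive bound $\Gamma\ge\Phi(x,\zeta)$, and halves the bound. With $C_0$ a sufficiently large absolute integer, set
$$\Lambda:=C_0+\lceil\log_2(\kappa S)\rceil,\qquad T:=2^k\in[\sqrt\kappa\Lambda^3,\,2\sqrt\kappa\Lambda^3),\quad k\in\mathbb N,$$
$$\gamma:=2/T,\qquad J:=12\Lambda^2,\qquad\sigma:=\Gamma/(T\Lambda^3).$$
In particular $16\le T\le2^\Lambda$.

Agent $i$ keeps a pair $(\zeta_i,z_i)$, and we call $(\zeta,Z)$ the *state*. To *fit* $z_i$ means to minimize $f_i(z)-\langle\zeta_i,z\rangle$ accurately enough that
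$$f_i(z_i)+f_i^*(\zeta_i)-\langle\zeta_i,z_i\rangle\le\sigma/S.\tag{4}$$

Each step moves $\zeta_i$ towards a local gradient. This unbalances $\zeta$ by $\gamma g$, where $g$ is the global gradient. Ideally the excess in coordinate $c$ would be absorbed by agents with large $D_{ic}$. The next two devices replace that unavailable information.

### A. Activities

The *activity* of agent $i$ in coordinate $c$ is
$$a_{ic}:=\frac{\Gamma}{NH_c}+\sum\Big(\frac{g_c}{\kappa TH_c}\Big)^2+\max z_{ic}^2+\sum\big(z_{ic}^{\rm new}-z_{ic}^{\rm old}\big)^2.\tag{5}$$
The first sum runs over the global gradients computed so far in the phase. The maximum and the second sum run over the values that $z_i$ has held in the phase and over their changes. Inner iterates of local solvers and rejected candidates do not count. Activities never decrease.

For each coordinate define:

- the *radius* $r_c$, the least number $2^j$, $j\in\mathbb Z$, with $r_c^2>\min_ia_{ic}$;
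- the nonempty set of *owners* $A_c:=\{i:a_{ic}<r_c^2\}$;
- the *mean* $m_c:=|A_c|^{-1}\sum_{i\in A_c}z_{ic}$.

Owners satisfy $|z_{ic}|<r_c$. A *refresh* recomputes these quantities, using three aggregations.

### B. Offers

Suppose that a fraction $\omega_c$ of the excess $\gamma g_c$ remains. Let $s_c:=-1$ if $g_c>0$, and $s_c:=1$ otherwise. In an *offer*, agent $i$ chooses a new $z_i$ and, for each coordinate that it owns, a number $\tau_{ic}\in[0,1]$ such that
$$\tau_{ic}=1\ \text{ if }s_cz_{ic}<r_c,\qquad\tau_{ic}=0\ \text{ if }s_cz_{ic}>r_c.\tag{6}$$
It sets $\alpha_{ic}:=\omega_c\tau_{ic}/|A_c|$, with $\alpha_{ic}:=0$ if $i\notin A_c$, and updates
$$\zeta_{ic}\leftarrow\zeta_{ic}-\gamma g_c\alpha_{ic}.$$
The new pair must satisfy (4). Such a choice exists, because these requirements with zero error in (4) are the optimality conditions of
$$\min_z\ f_i(z)-\langle\zeta_i,z\rangle+\sum_{c:\,i\in A_c}\frac{\gamma|g_c|\omega_c}{|A_c|}\max\{r_c-s_cz_c,0\}.\tag{7}$$
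An agent that refuses part of its share has $|z_{ic}|\ge r_c$, so it ceases to be an owner at that radius.

Below, $[z]_r$ is the projection of a scalar $z$ onto $[-r,r]$.

---

**Algorithm 1** One phase of accelerated Jacobi consensus

*(initialization)*

1. Translate the origin to $x$. Set $x=p=0$ and $Z=0$, and initialize (5). Fit every $z_i$, refresh, and store the state as *checkpoint $0$*.

*(main algorithm: for $t=1,\dots,T$, execute lines 2–8)*

2. Compute $y=(1-\gamma)x+\gamma p$, $w_i=\nabla f_i(y)$ and $g=\sum_iw_i$. Refresh.
3. Set $\zeta\leftarrow(1-\gamma)\zeta+\gamma w$, $m^\circ\leftarrow m$, $p\leftarrow m^\circ$, and $\omega_c\leftarrow1$ for all $c$.
4. Repeat $J$ times: make an offer, update
$$p_c\leftarrow p_c+\sum_i\alpha_{ic}\big([z_{ic}]_{r_c}-m^\circ_c\big),\qquad\omega_c\leftarrow\omega_c-\sum_i\alpha_{ic},$$
and then refresh.
5. Set $\zeta_{ic}\leftarrow\zeta_{ic}-\gamma g_c\omega_cH_{ic}/H_c$. Fit every $z_i$ and refresh.
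6. Set $x\leftarrow(1-\gamma)x+\gamma p$.
7. For each $\ell\ge0$ such that $2^\ell$ divides $t$, in increasing order, make a *correction of level $\ell$*:
   - If $\ell=0$, the candidate state is checkpoint $t-1$.
   - If $\ell\ge1$, the candidate consists of the midpoint of the current $\zeta$ and that of checkpoint $t-2^\ell$, with a fitted $Z$.
   - Adopt the candidate if its value of $L$ is smaller than the current one. Refresh.
8. Store the state as checkpoint $t$.

---

Line 5 restores the balance of $\zeta$, and corrections preserve it. Only $O(\Lambda)$ checkpoints are needed at any time.

With $g^0:=\nabla f(0)$, the first phase starts from
$$x=0,\qquad\zeta_i=\nabla f_i(0)-H_iH^{-1}g^0,\qquad\Gamma=\tfrac\kappa2\|g^0\|_{H^{-1}}^2.\tag{8}$$
If $g^0=0$ we stop. Each later phase starts from the final $(x,\zeta)$ of the previous one, with $\Gamma$ halved.

## IV. Convergence properties

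The main result is the following (proof in Appendix D).

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. After $\lceil\log_2(\kappa^2/\varepsilon)\rceil$ phases, all agents hold the same $\varepsilon$-accurate point. The algorithm uses*
$$O\big(\Delta\sqrt\kappa\,\Lambda^5\log(\kappa/\varepsilon)\big)$$
*rounds, with messages of $N$ real numbers, where $\Lambda=O(\log(\kappa S))$. Including all local subproblems, each agent needs one Hessian diagonal and $O(\kappa^{3/2}\Lambda^6\log(\kappa/\varepsilon))$ evaluations of its cost and gradient.*

The proof rests on three estimates for a single phase. Let $\bar a_{ic}$ and $\bar r_c$ be the final activities and radii, and put
$$V:=\sum_{i,c}D_{ic}\bar a_{ic}.$$
Since $\bar r_c^2\le4\bar a_{ic}$ for *every* $i$,
$$\|\bar r\|_D^2\le4V.\tag{9}$$
This is the central use of diagonality. It controls the metric of the sum, although each agent's movement is measured only in its own unknown metric.

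Let $p^t$ and $\Phi_t$ be the values of $p$ and of the gap after step $t$, with $p^0=0$. Let $M_t$ be the sum of $\|Z^{\rm new}-Z^{\rm old}\|^2$ over the $J+1$ changes in lines 4 and 5 of step $t$, and let $M:=\sum_tM_t$.

The first estimate says that $p$ moves little more than the least active agent.

**Lemma 3.** *For every $c$ we have $\sum_{t=1}^T(p^t_c-p^{t-1}_c)^2\le C\Lambda^3\bar r_c^2$. At line 5 of every step, $\omega_c|g_c|\le H_c\bar r_c/T^2$.*

The second bounds the activities. The corrections are needed here, to control the maximum in (5).

**Lemma 4.** *Under Assumption 1, $V\le C\Lambda^2(\kappa\Gamma+M)$.*

The third shows that local movement reduces the gap.

**Lemma 5.** *Under Assumption 1,*
$$\Phi_t\le(1-\gamma)\Phi_{t-1}-\frac{M_t}{8\kappa}+\frac{\gamma^2}2\|p^t-p^{t-1}\|_D^2+\frac{6\gamma V}{T^2}+(2J+3)\sigma.$$

## V. Lower bounds and the role of alignment

We now allow shared randomness and messages of any size. An evaluation returns the value and all derivatives of the agent's cost at a point. The total number of evaluations is at most $Q$. The following is proved in Appendix E.

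**Theorem 6.** *There is an absolute constant $C$ with the following property. Fix any connected graph with $S\ge2$, and let $\kappa\ge C$, $0<\varepsilon\le\kappa^{-20}$, $Q\ge1$ and $N\ge(\kappa/\varepsilon)^C\log(2Q)$. Consider an algorithm that returns an $\varepsilon$-accurate point with probability at least $1/2$ on every instance of a given class of $\mathcal C^\infty$ costs.*

1. *For the class satisfying Assumption 1, it needs at least $\Delta\sqrt\kappa\log(1/\varepsilon)/C$ rounds. This holds even if the $D_i$ are known.*
2. *For the class satisfying (1) with unknown positive definite $D_i$ that need not be diagonal, it needs at least $\Delta\kappa\log(1/\varepsilon)/C$ rounds.*

The second bound is tight. The matrix $W:=\nabla^2f(0)$ satisfies $W/\kappa\preceq\nabla^2f\preceq\kappa W$. After summing the Hessians once, Nesterov's method [16] in the metric $W$ therefore needs $O(\Delta\kappa\log(1/\varepsilon))$ rounds.

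## VI. Discussion on the previous results

Table I compares the guarantees.

| Method | Matrices $D_i$ | Rounds | Gradients per agent | Message size |
|---|---|---|---|---|
| Momentum with $D$ | diagonal, known | $\Delta\sqrt\kappa$ | $\sqrt\kappa$ | $N$ |
| Momentum with $H$ | diagonal, unknown | $\Delta\kappa$ | $\kappa$ | $N$ |
| **Algorithm 1** | diagonal, unknown | $\Delta\sqrt\kappa$ | $\kappa^{3/2}$ | $N$ |
| Momentum with $\nabla^2f(0)$ | general, unknown | $\Delta\kappa$ | $\kappa$ | $N^2$ initially, then $N$ |

*Table I. Costs with logarithmic factors omitted.*

Theorems 2 and 6 give a precise form to the intuition of [1] about alignment. When the private metrics share the coordinate axes, Hessian diagonals and messages of size $N$ nearly attain the best worst-case speed. When they do not, even full Hessians and unlimited bandwidth cannot recover that speed in high dimension. Unlike the algorithms of [1], ours uses exact aggregations along a tree in place of a single averaging step per iteration.

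## VII. Conclusions and future works

We determined, up to polylogarithmic factors, the number of communication rounds needed in high dimension to minimize a sum of costs with unknown private diagonal scalings. It is the same as if the scalings were known.

We do not claim that the power of $\Lambda$ or the number of gradient evaluations is optimal. Other open directions are asynchronous communication, and costs for which only the sum is well conditioned after scaling.

## Appendix

### A. Proof of Lemma 3

Fix a coordinate and omit its index. Consider a refresh, with unprimed quantities taken before it and primed quantities after it. An owner $i\in A$ *stays* if $a_i'<r^2$. Let $\varphi$ be the fraction of $A$ that does not stay, and put
$$q^2:=\frac1{|A|}\sum_{i\text{ stays}}(z_i'-z_i)^2,\qquad b:=q+4r'\varphi.$$
If $\varphi<1$, then $r'=r$ and $A'$ is the set of owners that stay. If $\varphi=1$, then $r'\ge2r$.

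*Summing over refreshes.* Consider the refreshes that begin at a given radius $r$. Their owner sets are nested, so
$$\sum\varphi\le\sum_{j=1}^S\frac1j\le\Lambda.\tag{10}$$
Number these owners in reverse order of departure, with those that never leave first. Owner $j$ belongs only to sets of size at least $j$. By (5), its squared changes while it stays sum to less than $r^2$. Hence $\sum q^2\le\Lambda r^2$.

The radii are powers of two, and each is reached by at most one refresh with $\varphi=1$. Summing over the whole phase therefore gives
$$\sum b^2\le C\Lambda\bar r^2.\tag{11}$$

*Movement of the mean.* Let $u_i:=[z_i']_r$, and let $\bar u$ be the mean of the $u_i$ over $A$. Owners that stay have $u_i=z_i'$, so
$$|\bar u-m|\le q+2r\varphi.$$
If $\varphi<1$, then $|m'-\bar u|\le2r\varphi$. If $\varphi=1$, then $|m'-m|\le2r'$. In both cases $|m'-m|\le b$.

*Movement of $p$.* In an offer, $\tau_i=1$ for every owner that stays. Thus
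$$\Big|\sum_i\alpha_i(u_i-m)\Big|\le\omega\big(|\bar u-m|+2r\varphi\big)\le b.$$
The weights $\alpha$ of one step sum to at most one. Writing $u_i-m^\circ=(u_i-m)+(m-m^\circ)$, we get
$$|p^t-m^\circ|\le2\sum b,$$
where the sum is over the offers of step $t$.

It follows that $|p^t-p^{t-1}|$ is at most three times the sum of $b$ over steps $t-1$ and $t$, counting the initialization as step $0$. Each step has $O(\Lambda^2)$ refreshes. The Cauchy-Schwarz inequality and (11) prove the first claim.

*The remainder.* Let $r^\circ$ be the radius at line 3. Each offer multiplies $\omega$ by at most $\varphi$. If the radius increases at least $4\Lambda$ times during line 4, then $r^\circ\le2^{-4\Lambda}\bar r$. Otherwise, (10) shows that at most $8\Lambda^2$ offers have $\varphi\ge1/2$, and so $\omega\le2^{-4\Lambda^2}$.

In either case $\omega r^\circ\le2^{-4\Lambda}\bar r$. By (5), $|g|\le\kappa THr^\circ$. The second claim follows from $\kappa T^3\le2^{4\Lambda}$. ∎

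### B. Proof of Lemma 4

We bound the contributions of the four terms of (5) to $V$.

*The first two terms.* By (2), the first contributes at most $\kappa\Gamma$, and the second at most $T^{-2}\sum\|g\|_{D^{-1}}^2$.

Each $p_c$ is a convex combination of numbers in $[-\bar r_c,\bar r_c]$, and hence so are $x_c$ and $y_c$. Smoothness, the bound $f(0)-f(x^*)\le\Gamma$ and (9) give
$$\|g\|_{D^{-1}}^2\le2\|\nabla f(0)\|_{D^{-1}}^2+2\|y\|_D^2\le4\Gamma+8V.$$
Since $T\ge16$, the second term contributes at most $\Gamma+V/2$.

*The squared changes.* By (3), the initial fit has $\|Z\|^2\le4\kappa(\Gamma+\sigma)$. Lines 4 and 5 contribute $M$. A correction of level zero either does nothing or undoes the $J+1$ changes of its step. These corrections contribute at most $(J+1)M$.

For the other corrections, list checkpoint $0$ and then the state after each correction, in time order. Along this list $L$ is nonincreasing. Every state in it is balanced and satisfies (4), so
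$$-f(x^*)-\sigma\le L\le-f(x^*)+\Gamma.\tag{12}$$

Consider a correction of level $\ell\ge1$. Denote its checkpoint by $(\zeta',Z')$, the current state by $(\zeta'',Z'')$ and the candidate by $(\hat\zeta,\hat Z)$. Let $d$ be the decrease of $L$ from the checkpoint to the retained state. Since $\hat\zeta=(\zeta'+\zeta'')/2$ and $L(\zeta'',Z'')\le L(\zeta',Z')$,
$$E(\zeta',\hat Z)+E(\zeta'',\hat Z)=F^*(\zeta')+F^*(\zeta'')-2L(\hat\zeta,\hat Z)\le2d+2\sigma.$$
By (3), the squared distance between any two of $Z',Z'',\hat Z$ is at most
$$16\kappa(d+2\sigma).\tag{13}$$

For fixed $\ell$, the time intervals from checkpoint to correction do not overlap. By (12), their decreases $d$ sum to at most $\Gamma+\sigma$. There are $k\le\Lambda$ positive levels and fewer than $T$ such corrections. The bounds (13) therefore sum to at most $C\Lambda\kappa\Gamma$. This controls the squared changes made by these corrections. It also controls their squared *displacements*, meaning the differences between the retained $Z$ and $Z'$.

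*The maximum.* By the binary expansion of $t$, the vector $Z$ at an even checkpoint $t$ is the initial fit plus at most $k$ distinct displacements. Consequently, every value of $Z$ after the initial fit is a sum of:

- the initial fit;
- at most $k+1$ distinct displacements;
- at most $2(J+1)$ distinct changes counted in $M$.

Apply the Cauchy-Schwarz inequality to each entry $z_{ic}$. Then enlarge the sums of squares to include all displacements and all changes counted in $M$. The resulting bound does not depend on time, so
$$\sum_{i,c}D_{ic}\max z_{ic}^2\le C\kappa\Gamma+C(k+1)\Lambda\kappa\Gamma+6(J+1)M.$$

Adding the contributions and absorbing $V/2$ proves the lemma. ∎

### C. Proof of Lemma 5

Let $x$ and $x^+$ be the primal points before and after step $t$. Then $x^+-y=\gamma(p^t-p^{t-1})$ and $F^*(w)=\langle g,y\rangle-f(y)$. Smoothness and convexity give
$$\begin{aligned}f(x^+)&\le f(y)+\langle g,x^+-y\rangle+\tfrac{\gamma^2}2\|p^t-p^{t-1}\|_D^2\\&\le(1-\gamma)f(x)+\gamma\langle g,p^t\rangle-\gamma F^*(w)+\tfrac{\gamma^2}2\|p^t-p^{t-1}\|_D^2.\end{aligned}\tag{14}$$

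Let $(\zeta^0,Z^0)$ be checkpoint $t-1$. Let $(\zeta^j,Z^j)$, $1\le j\le J+1$, be the states produced by lines 4 and 5, and let $v^j$ be the corresponding increments of $\zeta$. For $j\ge2$, (4) and (3) give
$$\begin{aligned}F^*(\zeta^j)&\le L(\zeta^j,Z^j)+\sigma\\&=F^*(\zeta^{j-1})-E(\zeta^{j-1},Z^j)+\langle v^j,Z^j\rangle+\sigma\\&\le F^*(\zeta^{j-1})+\langle v^j,Z^j\rangle-\frac{\|Z^j-Z^{j-1}\|^2}{4\kappa}+2\sigma.\end{aligned}$$

For $j=1$ we have $\zeta^1=(1-\gamma)\zeta^0+\gamma w+v^1$. Using $L(w,Z^1)\le F^*(w)$ and $\gamma\le1/2$, the same argument gives
$$F^*(\zeta^1)\le(1-\gamma)F^*(\zeta^0)+\gamma F^*(w)+\langle v^1,Z^1\rangle-\frac{\|Z^1-Z^0\|^2}{8\kappa}+2\sigma.$$
The corrections do not increase $L$, so together they increase $F^*$ by at most $\sigma$.

Add these inequalities to (14). The terms $\gamma F^*(w)$ cancel, and it remains to bound
$$R:=\gamma\langle g,p^t\rangle+\sum_j\langle v^j,Z^j\rangle.$$
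With $\tilde z:=H^{-1}\sum_iH_iz_i^{J+1}$, lines 3–5 give
$$R=\gamma\sum_cg_c\Big(\sum_{\text{offers}}\sum_i\alpha_{ic}\big([z_{ic}]_{r_c}-z_{ic}\big)+\omega_c(m^\circ_c-\tilde z_c)\Big).$$

If $\alpha_{ic}>0$, then $s_cz_{ic}\le r_c$ by (6). Hence $g_c([z_{ic}]_{r_c}-z_{ic})\le0$, and the offers contribute nothing positive. By convexity and (2), $\|\tilde z\|_H^2\le\|Z^{J+1}\|^2\le V$. Lemma 3 and (9) now give
$$R\le\frac\gamma{T^2}\sum_cH_c\bar r_c\big(\bar r_c+|\tilde z_c|\big)\le\frac{6\gamma V}{T^2}.\qquad∎$$

### D. Proof of Theorem 2

*One phase.* Iterate Lemma 5, using $1/16\le(1-\gamma)^T\le e^{-2}$. Lemma 3 and (9) yield
$$\Phi_T+\frac M{128\kappa}\le e^{-2}\Gamma+C\gamma^2\Lambda^3V+\frac{C\Gamma}\Lambda.$$
Since $\gamma^2\le4/(\kappa\Lambda^6)$, Lemma 4 bounds the right side by
$$e^{-2}\Gamma+\frac C\Lambda\Big(\Gamma+\frac M\kappa\Big).$$
The constant $C$ does not depend on $C_0$. For $C_0$ large enough we obtain $\Phi_T+M/(256\kappa)\le\Gamma/2$. As $\Phi_T\ge0$, Lemma 4 then gives
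$$\Phi_T\le\Gamma/2,\qquad V\le C\Lambda^2\kappa\Gamma.\tag{15}$$
This holds for all local choices that satisfy (4) and (6).

*Initialization and rounds.* By (1) and (2),
$$H_i/\kappa\preceq\nabla^2f_i\preceq\kappa H_i.\tag{16}$$
The vector $\zeta$ in (8) is balanced, and
$$\Phi(0,\zeta)\le\frac\kappa2\sum_i\|H_iH^{-1}g^0\|_{H_i^{-1}}^2=\Gamma\le\kappa^2\big(f(0)-f(x^*)\big).$$
The stated number of phases therefore suffices. Each phase uses $O(TJ)=O(\sqrt\kappa\Lambda^5)$ aggregations.

*Local work.* Every local problem has the form (7), without the last sum in the case of a fit. Start it at the current $z_i$, and let $z^\sharp$ be its exact solution. We claim that
$$\|z_i-z^\sharp\|_{H_i}^2\le C\Lambda^2\kappa\Gamma.$$
Indeed, suppose that all earlier local problems were solved as required. Completing the phase with exact solutions gives a valid execution. The claim then follows from (15), or from (12) and (13) for a candidate in line 7.

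We use the following result [17]. For a convex $K$-smooth function plus a convex function, $n$ steps of the accelerated proximal gradient method give objective error at most $2Kd^2/n^2$, where $d$ is the initial distance to a minimizer. By (16), in the norm of $H_i$ the restarted method halves the distance to $z^\sharp$ every $O(\kappa)$ steps. Its proximal steps are separable and explicit.

Suppose it has reached $u$ with $\|u-z^\sharp\|_{H_i}\le\eta$. Take one ordinary proximal gradient step in the metric $\kappa H_i$, obtaining $z$ with $\|z-z^\sharp\|_{H_i}\le\eta$. The optimality conditions of this step provide numbers $\tau_{ic}$ that satisfy (6) exactly, with
$$\zeta_i^{\rm new}=\nabla f_i(u)+\kappa H_i(z-u).$$
By (16), $\|\nabla f_i(z)-\zeta_i^{\rm new}\|_{H_i^{-1}}\le2\kappa\eta$. The left side of (4) is therefore at most $2\kappa^3\eta^2$.

It suffices to take $\eta^2=\sigma/(2S\kappa^3)$, which requires $O(\Lambda)$ halvings. Each local problem thus costs $O(\kappa\Lambda)$ gradients, and each agent solves $O(TJ)$ of them per phase. ∎

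### E. Proof of Theorem 6

Set $\mu:=4/\kappa$. Set $\lambda:=1$ for part 1 and $\lambda:=\kappa/4$ for part 2. Let
$$n:=\Big\lfloor\tfrac1{12}\sqrt{\lambda/\mu}\,\log(1/\varepsilon)\Big\rfloor,\qquad\delta:=(\varepsilon/\kappa)^{10},\qquad\rho(x):=\sqrt{1+|x|^2},$$
where $|\cdot|$ is the Euclidean norm. We show that $(n-2)\Delta$ rounds do not suffice.

*The costs.* Fix a smooth even function $h$ with $h(t)=t^2/2$ for $|t|\le1$, with $0\le h''\le1$, and with $h''=0$ for $|t|\ge2$. For a unit vector $e$ put
$$q_e(x):=\tfrac12\langle e,x\rangle^2-\delta^2\rho^2h(t),\qquad t:=\frac{\langle e,x\rangle}{\delta\rho}.$$
This function vanishes when $|\langle e,x\rangle|\le\delta\rho$. It differs from $\langle e,x\rangle^2/2$ by at most $2\delta\rho^2$.

As a function of $(\langle e,x\rangle,\rho)$, the subtracted term has second derivatives
$$h'',\qquad\delta(h'-th''),\qquad\delta^2(2h-2th'+t^2h''),$$
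and its derivative in $\rho$ is $O(\delta\rho)$. Since $|\nabla\rho|\le1$ and $0\preceq\nabla^2\rho\preceq I/\rho$, we get, in operator norm,
$$\nabla^2q_e=(1-h''(t))\,ee^T+O(\delta).\tag{17}$$

Let $u_1,\dots,u_n$ be a uniformly random orthonormal frame. For $1\le j<n$ define
$$e_j^\pm:=(u_j\pm u_{j+1})/\sqrt2,\qquad\psi_j:=(\lambda-1)q_{e_j^-}-(1-\mu)q_{e_j^+}.$$
Give two agents at distance $\Delta$ the costs
$$f_A:=\tfrac12|x|^2-\langle u_1,x\rangle+\sum_{j\text{ odd}}\psi_j,\qquad f_B:=\tfrac12|x|^2+\sum_{j\text{ even}}\psi_j.$$
Give every other agent the cost $\delta|x|^2/(2S)$.

Let $D_A:=2I+2(\lambda-1)\sum_{j\text{ odd}}e_j^-(e_j^-)^T$. The vectors $e_j^\pm$ with $j$ odd are orthonormal. By (17), $\nabla^2f_A$ is within $O(n\kappa\delta)\le1/\kappa$ of a matrix between $2D_A/\kappa$ and $D_A/2$. Hence (1) holds for $f_A$, and likewise for $f_B$. In part 1, $D_A=D_B=2I$.

*Propagation of information.* Divide the rounds into epochs of length $\Delta$. Consider a modified execution in which, during epoch $j$, evaluations omit all $\psi_l$ with $l>j$. Stop it if it exceeds $Q$ evaluations.

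Condition on the algorithm's random bits. We claim that at the start of epoch $j$ all memories depend only on $u_1,\dots,u_j$. During that epoch, the owner of $\psi_j$ learns at most $u_{j+1}$ in addition. The other distinguished agent has a truncated cost that depends only on $u_1,\dots,u_j$. No new information from the first agent reaches it before the epoch ends. The claim follows by induction.

Thus each query is determined by an initial part of the frame, and the terms omitted from its answer involve only later vectors. Given that initial part, each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $N-n$. Concentration on the sphere gives
$$\Pr\big[\,|\langle u_l,x\rangle|\ge\delta\rho(x)/2\,\big]\le2e^{-(N-n)\delta^2/8}.$$
The same bound holds for $u_n$ and the output $\hat x$ after $n-2$ epochs.

By a union bound and the assumption on $N$, none of these events occurs with probability at least $3/4$. Every omitted term then vanishes near the corresponding query. So the true and modified executions coincide, and
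$$|\langle u_n,\hat x\rangle|\le\delta\rho(\hat x).\tag{18}$$

*Accuracy.* Let $f^\circ$ be $f_A+f_B$ with each $q_e$ replaced by $\langle e,x\rangle^2/2$. Then $|f-f^\circ|\le\varepsilon^5\rho^2$ and $2\mu I\preceq\nabla^2f^\circ\preceq2\lambda I$. Let $x^\circ$ minimize $f^\circ$, and put $\xi_j:=\langle u_j,x^\circ\rangle$. We have $|x^\circ|\le\kappa/8$, $\xi_1\ge1/(2\lambda)$, and
$$\xi_{j-1}+\xi_{j+1}=(\theta+\theta^{-1})\xi_j\quad(1<j<n),\qquad\theta:=\frac{\sqrt\lambda+\sqrt\mu}{\sqrt\lambda-\sqrt\mu},$$
$$\xi_{n-1}=\frac{\lambda+\mu+2}{\lambda-\mu}\,\xi_n.$$

It follows that
$$|\xi_{j-1}-\xi_j/\theta|=\theta^{n-j}|\xi_{n-1}-\xi_n/\theta|\le5\theta^n|\xi_n|,$$
and so $\xi_1\le5n\theta^n|\xi_n|$. Since $\log\theta\le3\sqrt{\mu/\lambda}$, we have $\theta^n\le\varepsilon^{-1/4}$. Together with $\kappa\le\varepsilon^{-1/20}$, this gives $|\xi_n|\ge\varepsilon^{2/5}$.

Put $d:=|\hat x-x^\circ|$, so that $\rho(\hat x)\le\kappa+d$. Then (18) implies $d\ge|\xi_n|/2$, and
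$$f(\hat x)-f(x^*)\ge f(\hat x)-f(x^\circ)\ge\mu d^2-\varepsilon^5\big((\kappa+d)^2+\kappa^2\big)\ge\frac{\varepsilon^{4/5}}{2\kappa}.$$
On the other hand, $f$ is $\mu$-strongly convex and $|\nabla f(0)|=1$, so $f(0)-f(x^*)\le\kappa/8$. The relative error is therefore at least $4\varepsilon^{4/5}/\kappa^2>\varepsilon$.

Hence, for some fixed frame, the algorithm fails with probability at least $3/4$. ∎
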